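# SAMPLING FROM SMOOTHED LOG-CONCAVE DISTRIBUTIONS ON A COARSE GRID

Claude

*Autonomous unpublished manuscript*

We study the Metropolis walk on the integer points of an $n$-dimensional box with at most $m$ points on each side. The target is a product of log-concave sequences times $\Phi(Ax)$, where $\Phi$ is a standard Gaussian density or its convolution with a log-concave function. Suppose every column of $A$ has length at most $c/\log^4(2nm)$. We prove that the relaxation time is of order $n$ times the largest eigenvalue of the covariance matrix, up to an additive $O(n\log^2(2nm))$. Under conditions of the same kind we obtain a lattice form of Prékopa's theorem and, for polynomially large $m$, an algorithm for approximate counting. The bound on the columns cannot be relaxed to $7/\sqrt{\log n}$.

*Key words and phrases.* Sampling, random walk, log-concave functions, integer points, Prékopa's theorem.

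## 1. Introduction.

This paper is about how coarse a grid can be before a log-concave function restricted to it becomes hard to sample. Frieze, Kannan and Polson [12] bounded the convergence rate of a Metropolis walk on a grid of mesh $\delta$ by comparing it with a continuous problem. Their comparison needs the weight of each grid point to be close to the integral of the density over the surrounding cube. If the weights are proportional to the values of the density, this forces $\delta=O(n^{-1/2})$ even for the standard normal density on $[-1,1]^n$. In counting problems the grid is the integer lattice and cannot be refined.

We show that for Gaussian densities on a box, and more generally for Gaussian smoothings of log-concave functions, a mesh of inverse polylogarithmic size is enough. The size of the box enters the condition only through its logarithm.

We scale so that the grid is $\mathbb Z^n$. Let $\Omega=\Omega_1\times\dots\times\Omega_n$, where each $\Omega_i$ consists of at most $m$ consecutive integers and $|\Omega|>1$. Let $w_i$ be a positive log-concave sequence on $\Omega_i$, for example a constant. Let $A$ be a $k\times n$ matrix with columns $a_1,\dots,a_n$, where $k$ is arbitrary. Let
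$$\Phi(s)=\int_{\mathbb R^k}e^{-|y-s|^2/2}\,\Phi_0(dy),$$
where $\Phi_0$ is a point mass or a nonzero measure with a log-concave density. We wish to sample from the distribution $\pi$ proportional to
$$F(x)=\Phi(Ax)\prod_{i=1}^n w_i(x_i),\qquad x\in\Omega. \tag{1}$$
Our one assumption is that, for a small absolute constant $c>0$,
$$\max_i|a_i|\le \frac{c}{\log^4(2nm)}. \tag{2}$$

For example, take $\exp(-\xi^TQ\xi/2+h\cdot\xi)$, with $Q$ positive semidefinite, on a grid of mesh $\delta$ in a box. Then $|a_i|^2=\delta^2Q_{ii}$, so (2) involves only the diagonal of $Q$. Another example is $\Phi(s)\propto\Pr(s+Z\in K)$, where $K$ is a convex body and $Z$ is standard normal. This imposes any number of convex constraints softly. The walls of the box are always imposed exactly.

**The random walk.** This is the walk of [12]. From $x\in\Omega$ it moves as follows.

STEP 1. Pick $x'$ uniformly from the $2n$ points $x\pm e_i$.

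STEP 2. If $x'\in\Omega$, move to $x'$ with probability $\min\{1,F(x')/F(x)\}$. In all other cases stay at $x$.

Let $\tau$ be its relaxation time, the reciprocal of the gap between the two largest eigenvalues. Let $V$ be the covariance matrix of $\pi$ and $\|V\|$ its operator norm. Throughout, $C$ denotes an absolute constant.

**THEOREM 1.** *Let $F$ be as in (1) and assume (2). Then*
$$2n\|V\|\le\tau\le Cn\left(\|V\|+\log^2(2nm)\right).$$

REMARK 1. If $d$ is the Euclidean diameter of $\Omega$, then $\|V\|\le d^2$. Apart from the additive term, we thus recover the order $nd^2$ of [12] on a much coarser grid. Neighbouring values of $F$ need not be comparable, and no exceptional set of states is removed.

The *Gibbs sampler* picks a uniformly random coordinate and redraws it from its conditional distribution. Let $\tau'$ be its relaxation time and let $D=\operatorname{diag}(|a_1|,\dots,|a_n|)$.

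**THEOREM 2.** *Let $F$ be as in (1) and assume (2). Then*
$$\tau'\le Cn\left(1+\log^6(2nm)\,\|DVD\|\right)\le Cn\Big(1+m^2\log^6(2nm)\sum_i|a_i|^2\Big).$$

Both bounds rest on the fact that, under (2), summation over the lattice nearly preserves log-concavity, as integration does.

**THEOREM 3.** *Let $0<\gamma\le1$, let the $w_i$ be as above and suppose $\max_i|a_i|\le c/\log^4(2nm/\gamma)$. Then there is a log-concave function $Z^*$ on $\mathbb R^k$ such that, for every $y$,*
$$Z^*(y)\le\sum_{x\in\Omega}e^{-|y-Ax|^2/2}\prod_iw_i(x_i)\le(1+\gamma)Z^*(y).$$

**COROLLARY 1.** *Assume (1) and (2), and that $F$ can be evaluated. For $0<\gamma<1$, one can sample within variational distance $\gamma$ of $\pi$, and estimate $\sum_xF(x)$ within a factor $1+\gamma$ with probability $3/4$, in time polynomial in $n$, $m$, $1/\gamma$ and $\log(\max F/\min F)$.*

PROOF. We have $\|V\|\le nm^2$, and the lazy version of the walk mixes in $O(\tau\log(1/(\gamma\min\pi)))$ steps. Fixing a coordinate preserves (1) and (2), so the reduction from counting to sampling in [17] applies. □

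REMARK 2. Consider multiway contingency tables with $n$ cells and arbitrary cell bounds less than $m$, where each cell belongs to at most $r$ margins. Weight a table by $e^{-|z|^2/2\sigma^2}$, where $z$ is the vector of differences between its margins and given targets. Corollary 1 applies once $\sigma\ge c^{-1}\sqrt r\log^4(2nm)$. With exact margins, even deciding whether a three-way table exists is NP-complete [16].

REMARK 3. A power of the logarithm is needed in (2). Let $n$ be large, $\delta=7/\sqrt{\log n}$ and $M=2\lceil\sqrt n\rceil$. For $0\le x_0\le M$ and $-n\le x_j\le n+1$ put
$$F(x)=\exp\Big(-\frac{\delta^2}2\sum_{j=1}^n(x_j-x_0/M)^2\Big).$$
All columns have length at most $\delta$. The law of $x_0$ is symmetric about $M/2$ and proportional to $\Theta(x_0/M)^n$, where $\Theta(s)=\sum_{u=-n}^{n+1}e^{-\delta^2(u-s)^2/2}$. Poisson summation gives
$$\Theta(1/2)/\Theta(0)=1-(4+o(1))e^{-2\pi^2/\delta^2}\le1-n^{-0.41}.$$
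The test function $\operatorname{sign}(x_0-M/2)$ then shows that $\tau\ge e^{\sqrt n}$, although $\|V\|=O(n^3)$.

**Earlier work.** When there is no box, lattice Gaussians can be sampled one coordinate at a time under the condition $|a_i|\le c/\sqrt{\log n}$ [20, 13]. That method needs conditional normalizing sums to be nearly constant, which fails next to a wall. Kannan and Vempala [18] sample the integer points of a polytope that contains a ball of radius $\Omega(n\sqrt{\log f})$, where $f$ is the number of facets. Barvinok [5] studies a Gaussian relaxation of counting nonnegative integer solutions by a different method.

For $m=2$ and Gaussian $\Phi$, (1) is an Ising model. The criterion of [11] then bounds the operator norm of $A$, which under (2) can be nearly $\sqrt n$. The results of [21] and [2] allow, respectively, an additional negative definite interaction of small trace and one large interaction in the all-ones direction. Guo, Spielman and Zhang [14] give a further spectral criterion for two-valued spins and apply it to vector balancing. For longer sides, Chen and Wang [9] prove Poincaré inequalities under a local condition of ultra-log-concavity, whose one-dimensional form excludes uniform and geometric weights. The continuous counterpart of Theorem 2, for strongly log-concave densities, is in [4]. We know of no published polynomial-time sampler for (1) under (2) alone.

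Our use of auxiliary Gaussian observations comes from stochastic localization [10, 8]. The main work is to show, by polynomial approximation and a contour integral, that the error caused by the lattice at each coordinate is smaller than the gain from the walls of that coordinate.

The next section collects general inequalities. Section 3 reduces the theorems to two variance bounds, (7) and (8), which are proved in Sections 4–6.

## 2. Variance inequalities.

For a distribution on a finite product set, let $\operatorname{Var}_i\psi$ be the variance of $\psi$ given all coordinates but the $i$th. Put
$$\mathcal D(\psi)=\sum_iE\operatorname{Var}_i\psi,\qquad \mathcal E(\psi)=\sum_{\{x,x'\}}\min\{\pi(x),\pi(x')\}(\psi(x)-\psi(x'))^2,$$
where the last sum is over adjacent points of $\Omega$. Then $\tau$ and $\tau'$ are the best constants in
$$\operatorname{Var}\psi\le\frac{\tau}{2n}\mathcal E(\psi),\qquad\operatorname{Var}\psi\le\frac{\tau'}n\mathcal D(\psi). \tag{3}$$
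We use four known results.

* *Prékopa's theorem* [22]. Marginals of log-concave functions are log-concave.
* *The Brascamp–Lieb inequality* [7]. Suppose a probability density is $e^{-U}$ times a log-concave function, with $U$ smooth and $\nabla^2U$ positive definite. Then $\operatorname{Var}G\le E[\nabla G^T(\nabla^2U)^{-1}\nabla G]$.
* *The Kannan–Lovász–Simonovits inequality*; see [6] for a proof. If $z$ is a log-concave random vector in $\mathbb R^n$, then $\operatorname{Var}G(z)\le C\|\operatorname{Cov}z\|\,E|\nabla G(z)|^2$. (Using the earlier bound [19] instead costs a factor $\log 2n$ in Theorems 1 and 2.)
* *Bounded perturbation* [15]. If a distribution is multiplied by a density with values in $[h_0,h_1]$, then each of $\operatorname{Var}\psi$, $\mathcal D(\psi)$ and $\mathcal E(\psi)$ is multiplied by a factor in $[h_0,h_1]$.

The following is a standard local-to-global argument; see [1, 3].

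**LEMMA 1.** *Let $\kappa\le1/(10\log3n)$. Suppose that a distribution, and all distributions obtained from it by fixing coordinates, satisfy*
$$\operatorname{Var}\sum_if_i(x_i)\le(1+\kappa)\sum_i\operatorname{Var}f_i(x_i) \tag{4}$$
*for all $f_1,\dots,f_n$. Then $\operatorname{Var}\psi\le\frac54\mathcal D(\psi)$ for all $\psi$.*

PROOF. Take $f_i=E[\psi\mid x_i]$. Since $\sum\operatorname{Var}f_i=\operatorname{Cov}(\psi,\sum f_i)$, Cauchy–Schwarz and (4) give $\sum\operatorname{Var}f_i\le(1+\kappa)\operatorname{Var}\psi$. With $j$ free coordinates it follows that
$$(j-1-\kappa)\operatorname{Var}\psi\le\sum_iE\operatorname{Var}(\psi\mid x_i).$$
So the best constants $K_j$ in $\operatorname{Var}\psi\le K_j\mathcal D(\psi)$ satisfy $K_1\le1$ and $K_j\le K_{j-1}(j-1)/(j-1-\kappa)$. Hence $K_n\le\exp(1.1\kappa(1+\log n))\le5/4$. □

**LEMMA 2.** *Let $b\ge1$. Let $p$ be a distribution on consecutive integers, with mode $u_0$, such that the second differences of $\log p$ are at most $-1/b^2$. Then $E\exp((u-u_0)^2/4b^2)\le C$ and*
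$$\operatorname{Var}\psi\le Cb^2\sum_u\min\{p(u),p(u+1)\}(\psi(u+1)-\psi(u))^2. \tag{5}$$

PROOF. Take $u_0=0$ and consider $u\ge0$, the other side being the same. The ratio of $p(u)$ to $e^{-u(u-1)/2b^2}$ is nonincreasing. So $p$ is stochastically dominated on this side by the distribution with those weights, which gives the first claim.

Similarly $\sum_{v\ge u}p(v)\le Cb\,p(u)$. Assume $\psi(0)=0$. Summing by parts,
$$\sum_{u\ge1}p(u)\psi(u)^2\le Cb\sum_{u\ge1}p(u)|\psi(u)|\,|\psi(u)-\psi(u-1)|,$$
and (5) follows by Cauchy–Schwarz. □

## 3. Reduction to a continuous problem.

Fix a large absolute constant $K$, and then a large absolute constant $N_0$. For $N\ge N_0nm$ put
$$\lambda=(K\log N)^{1/2},\qquad\varepsilon=\lambda^{-2},\qquad\eta=N^{-20}.$$
In the proofs, $C$, $c$ and the constants in $O(\cdot)$ do not depend on $K$ or $N_0$. The constant in (2) is chosen last, so that $|a_i|\le\lambda^{-8}$ when $N=N_0nm$. For Theorem 3 we take $N=N_0nm/\gamma$.

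A *system* consists of the following data for $1\le i\le n$:

* a vector $a_i$ and a number $b_i\in[1,N]$, with $b_i|a_i|\le\lambda^{-6}$;
* a positive distribution $\nu_i$ on at most $m$ consecutive points of a translate of $\mathbb Z$, such that $\nu_i(u)e^{u^2/2b_i^2}$ is log-concave.

Its *scale* is $\max b_i|a_i|$, and its distribution is
$$\mu(x)\propto e^{-|S|^2/2}\prod_i\nu_i(x_i),\qquad S=Ax=\sum_ix_ia_i. \tag{6}$$
We get another system, of the same scale, if we multiply $\mu$ by the exponential of a linear function or translate $x$. The same is true if we restrict a coordinate to an interval or replace it by the constant $0$. In particular $e^{-|S|^2/2}$ may be replaced by $e^{-|y-S|^2/2}$.

We show in Section 5 that every system satisfies
$$\operatorname{Var}(f+\theta\cdot S)\le(1-\eta/2)|\theta|^2+(1+C\varepsilon)\sum_i\operatorname{Var}f_i \tag{7}$$
for all $\theta\in\mathbb R^k$ and all $f=\sum f_i(x_i)$. We show in Section 6 that, if all $b_i\ge\lambda^2/2$, then
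$$\operatorname{Var}(t\cdot x+\theta\cdot S)\le(1+\eta)\Big(|\theta|^2+\sum_ib_i^2t_i^2\Big) \tag{8}$$
for all $t\in\mathbb R^n$ and $\theta\in\mathbb R^k$. The loss $1+C\varepsilon$ in (7) is too large to give log-concavity across a long box, and (8) removes it. We assume both inequalities for the rest of this section.

**LEMMA 3.** *Given a system, the distribution proportional to $\Phi(Ax)\prod\nu_i(x_i)$ satisfies $\operatorname{Var}\psi\le\frac54\mathcal D(\psi)$.*

PROOF. This class of distributions is closed under fixing coordinates. By Lemma 1 it is enough to prove (4) with $\kappa=C\varepsilon$. If $\Phi_0$ is a point mass, this is (7).

Otherwise give $(x,y)$ the weight $\Phi_0(y)e^{-|y-S|^2/2}\prod\nu_i(x_i)$. Given $y$ we have a system. The density of $y$ is proportional to $\Phi_0e^{-U}$, where $\nabla^2U=I-\operatorname{Cov}(S\mid y)$ is positive definite by (7). Let $G(y)=E[f\mid y]$, so that $\nabla G=\operatorname{Cov}(f,S\mid y)$. Optimizing over $\theta$ in (7) gives
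$$\operatorname{Var}(f\mid y)+\nabla G^T(\nabla^2U)^{-1}\nabla G\le(1+C\varepsilon)\sum_i\operatorname{Var}(f_i\mid y).$$
Now average over $y$ and apply the Brascamp–Lieb inequality. □

Translate $\Omega$ so that it contains the origin. Let $w_i^*(u)=w_i(u)e^{-u^2/2N^2}$.

**LEMMA 4.** *Suppose $\lambda^2\le b_i\le N$ and $b_i|a_i|\le\lambda^{-6}$ for all $i$. Then*
$$\Psi(y,z)=\sum_{x\in\Omega}e^{-|y-Ax|^2/2}\prod_iw_i^*(x_i)e^{-(z_i-x_i/b_i)^2/2}$$
*is log-concave on $\mathbb R^k\times\mathbb R^n$.*

PROOF. The summands define a system with parameters $b_i'$, where $b_i'^{-2}=b_i^{-2}+N^{-2}$. Thus $b_i'\ge\lambda^2/2$ and $b_i'^2\le(1-N^{-2})b_i^2$. The second derivative of $\log\Psi$ in the direction $(\theta,s)$ is
$$\operatorname{Var}\Big(\sum_is_ix_i/b_i+\theta\cdot S\Big)-|\theta|^2-|s|^2.$$
Write $\theta\cdot S=(1-\eta)\theta\cdot S+\eta\sum(a_i\cdot\theta)x_i$. By (8), the variance is at most
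$$(1+\eta)\Big((1-\eta)^2|\theta|^2+(1-N^{-2})\sum_i(s_i+\eta b_i\,a_i\cdot\theta)^2\Big).$$
This is at most $|\theta|^2+|s|^2$, as one sees from $(p+q)^2\le(1+N^{-3})p^2+2N^3q^2$. □

PROOF OF THEOREM 3. Take $b_i=\lambda^2$ and $Z^*(y)=(2\pi)^{-n/2}\int\Psi(y,z)\,dz$. This is log-concave by Prékopa's theorem. It equals the sum in the theorem with $w_i^*$ in place of $w_i$, and on $\Omega$ we have $1\ge e^{-|x|^2/2N^2}\ge1/(1+\gamma)$. □

PROOF OF THEOREMS 1 AND 2. The lower bound on $\tau$ follows from (3), since $\mathcal E(\theta\cdot x)\le|\theta|^2$.

For the upper bounds, bounded perturbation allows us to replace $w_i$ by $w_i^*$. Let the $b_i$ be as in Lemma 4 and put $B=\operatorname{diag}(1/b_i)$. Let $z=Bx+\xi$, where $x$ has law $\pi$ and $\xi$ is an independent standard normal vector. The density of $z$ is proportional to $\int\Psi(y,z)\Phi_0(dy)$, so it is log-concave. The Hessian of its logarithm is $\operatorname{Cov}(Bx\mid z)-I$, and hence $\operatorname{Cov}(Bx\mid z)\preceq I$.

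Let $G(z)=E[\psi\mid z]$. Then $\nabla G=\operatorname{Cov}(\psi,Bx\mid z)$, so $|\nabla G|^2\le\operatorname{Var}(\psi\mid z)$. Also $\operatorname{Cov}z=I+BVB$. Write $x_{-i}$ for the coordinates other than $x_i$. The Kannan–Lovász–Simonovits inequality, followed by Lemma 3 for the law of $x$ given $z$, yields
$$\begin{aligned}\operatorname{Var}\psi&\le C(1+\|BVB\|)\,E\operatorname{Var}(\psi\mid z)\\&\le C(1+\|BVB\|)\sum_iE\operatorname{Var}(\psi\mid z,x_{-i}).\end{aligned} \tag{9}$$

For Theorem 1 take $b_i=\lambda^2$. Since $\Phi$ is log-concave, (5) applies to the law of $x_i$ given $(z,x_{-i})$. The integral over $z$ of a minimum is at most the minimum of the integrals. So the sum in (9) is at most $C\lambda^4\mathcal E(\psi)$, and $\tau\le Cn(\lambda^4+\|V\|)$.

For Theorem 2 take $b_i=\min\{N,\lambda^{-6}/|a_i|\}$. The sum in (9) is at most $\mathcal D(\psi)$. Since $B^2\preceq\lambda^{12}D^2+N^{-2}I$ and $\|V\|\le N^2$, we have $\|BVB\|\le\lambda^{12}\|DVD\|+1$. Finally, $\|DVD\|$ is at most the trace of $DVD$, which is at most $m^2\sum|a_i|^2$. □

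## 4. Narrow systems.

Let $H(s)$ be the statement that every system of scale at most $s$ satisfies
$$\operatorname{Var}(\theta\cdot S)\le2|\theta|^2\quad\text{and}\quad\operatorname{Var}\psi\le2\mathcal D(\psi)\qquad\text{for all }\theta,\psi. \tag{10}$$
In this section we assume $H(s)$ and obtain sharper estimates.

We write $\mathrm{neg}$ for any *negligible* quantity, meaning one bounded by $N^Ce^{-c\lambda^2}$. Since $K$ is large, each such quantity below is at most $N^{-30}$.

Fix a system of scale at most $s$ which is *narrow*, meaning that $Ex_i=0$ and $|x_i|\le2\lambda b_i$ for all $i$. Fix $\theta$ and $f=\sum f_i(x_i)$ with $|\theta|\le1$ and $|f_i|\le N^{50}$. Put
$$v_i=\operatorname{Var}x_i,\qquad\sigma_i^2=\operatorname{Var}f_i.$$
Applying (10) to exponential tilts of $\mu$ gives $Ee^{z\cdot S}\le e^{|z|^2}$ for all $z$.

Let $\xi$ be an independent standard normal vector and let $Y=(S+\xi)/2$. The pair $(x,Y)$ has weight $e^{-|y-S|^2-|y|^2}\prod\nu_i(x_i)$. Define
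$$\phi=f+2\theta\cdot(S-Y),\qquad g(y)=E[\phi\mid Y=y],\qquad \alpha_i=a_i\cdot\nabla g,$$
$$T_i=E\operatorname{Cov}\big(\phi,\ f_i(x_i)+\alpha_i(Y)x_i\mid Y\big).$$
Differentiation gives
$$\nabla g=2\operatorname{Cov}(\phi,S\mid y)-2\theta. \tag{11}$$
In particular $|\nabla g|\le N^C$ everywhere.

**A single coordinate.** Fix $i$ and drop it from $a_i,b_i,\alpha_i,v_i,\sigma_i$. Let $e$ be a unit vector with $a=|a|e$, and let $\zeta=e\cdot S$. The set
$$\Gamma=\{y:\ |e\cdot y|\le\lambda,\ \ E[e^{\zeta^2/8}\mid y]\le e^{\lambda^2/8}\}$$
satisfies $\Pr(Y\notin\Gamma)=\mathrm{neg}$, by Markov's inequality. For a function $X$ of $Y$ we write $\|X\|^2=E[|X|^2;\,Y\in\Gamma]$. By Jensen's inequality, $E[e^{|\zeta|/\lambda}\mid y]\le C$ on $\Gamma$.

Let $S'=S-x_ia$, and remove the $i$th coordinate by putting
$$Z(y)=\sum_xe^{-|y-S|^2}\prod_j\nu_j(x_j),\qquad Z'(y)=\sum_{x_{-i}}e^{-|y-S'|^2}\prod_{j\ne i}\nu_j(x_j).$$
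Let $g_i(y)$ be the average of $f-f_i+2\theta\cdot(S'-y)$ with the weights that define $Z'(y)$. Let $\chi=a\cdot\nabla g_i$. As in (11), $|\chi|\le N^C$ everywhere. We have
$$r(u):=E[\phi\mid Y=y,\,x_i=u]=f_i(u)+g_i(y-ua).$$

For complex $u$ let
$$W_u=\exp\big(-2(x_i-u)\,a\cdot(y-S)-(x_i-u)^2|a|^2\big).$$
The identities
$$\frac{Z'(y-ua)}{Z(y)}=E[W_u\mid y],\qquad g_i(y-ua)+2\theta\cdot(y-ua)=\frac{E[(f-f_i+2\theta\cdot S')W_u\mid y]}{E[W_u\mid y]} \tag{12}$$
hold for real $u$ and extend the left sides analytically.

Let $R=c_0\lambda^5b$, where $c_0$ is a small absolute constant, so that $R|a|\le c_0/\lambda$. For $y\in\Gamma$ and $|u|\le R$, the bound on $E[e^{|\zeta|/\lambda}\mid y]$ and convexity give
$$E[\,|W_u-1|\mid y]\le C\lambda(2\lambda b+|u|)|a|\le\tfrac12. \tag{13}$$
When $|u|\le2\lambda b$ the middle term is $O(\varepsilon)$. So on $\Gamma$,
$$\Pr(x_i=u\mid y)=\nu_i(u)E[W_u\mid y]=(1+O(\varepsilon))\nu_i(u). \tag{14}$$
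Consider any function of $x_i$ bounded by $N^C$. By (14), its variances under $\nu_i$, under $\mu$ and given $y\in\Gamma$ agree up to a factor $1+O(\varepsilon)$ and a negligible term. The same holds for its second moments.

**LEMMA 5.**
$$\operatorname{Var}(f+\theta\cdot S)\le|\theta|^2+\sum_i\Big(T_i+\tfrac23v_i\|\alpha_i\|^2\Big)+\mathrm{neg}.$$

PROOF. Let $p=\nabla g(y)$. By (11),
$$\operatorname{Var}(\phi\mid y)=\operatorname{Cov}(\phi,f\mid y)+2|\theta|^2+\theta\cdot p,\qquad\operatorname{Cov}(\phi,p\cdot S\mid y)=\theta\cdot p+\tfrac12|p|^2.$$
Since $p\cdot S=\sum\alpha_ix_i$, it follows that
$$E\operatorname{Var}(\phi\mid Y)=2|\theta|^2-\tfrac12E|p|^2+\sum_iT_i.$$
For $x\in\mathbb R^n$ let $\bar g(x)=Eg((Ax+\xi)/2)$. The Gaussian Poincaré inequality and (10) give
$$\operatorname{Var}g(Y)\le\tfrac14E|p|^2+\operatorname{Var}\bar g\le\tfrac14E|p|^2+2\mathcal D(\bar g).$$
Also $\phi=f+\theta\cdot S-\theta\cdot\xi$, so $\operatorname{Var}\phi=\operatorname{Var}(f+\theta\cdot S)+|\theta|^2$. It remains to prove that $E\operatorname{Var}_i\bar g\le\frac13v\|\alpha\|^2+\mathrm{neg}$.

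Now
$$E\operatorname{Var}_i\bar g\le E\big(\bar g(x)-\bar g(x-x_ie_i)\big)^2\le\frac14\int_0^1E\big[x_i^2\,\alpha(Y-tx_ia/2)^2\big]\,dt.$$
Given $x$, the vector $Y$ is Gaussian, and the shift has length at most $\lambda^{-5}$. It therefore changes the density by a factor $1+O(\varepsilon)$, except on the negligible event $|e\cdot\xi|>\lambda$. So the right side is at most $\frac14(1+C\varepsilon)E[x_i^2\alpha(Y)^2]+\mathrm{neg}$. Finally, $E[x_i^2\mid y]\le(1+C\varepsilon)v+\mathrm{neg}$ on $\Gamma$. □

The next lemma is the reason for introducing $Y$. At a single point $y$ the function $\chi$ may vanish while its translates do not, but on average they are close.

**LEMMA 6.** *For complex $u$ with $|u|\le2\lambda b$,*
$$\|\chi(Y-ua)-\chi(Y)\|\le C\varepsilon\|\chi\|+\mathrm{neg}.$$

PROOF. For $y\in\Gamma$, (12) and (13) show that $u\mapsto\chi(y-ua)$ is analytic and bounded by $N^C$ on $|u|\le R/2$. Its Taylor polynomial $P(u)$ of degree $M=\lceil\lambda^2\rceil$ thus approximates it with negligible error on $|u|\le R/4$.

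The density $q$ of $Y$ is proportional to $Z(y)e^{-|y|^2}$. For $y\in\Gamma$ and real $|u|\le R$, Jensen's inequality gives
$$\frac{q(y-ua)}{q(y)}=E\big[e^{2ua\cdot(2y-S)-2u^2|a|^2}\mid y\big]\ge c.$$
Changing variables, we get $\|\chi(Y-ua)\|^2\le CE\chi(Y)^2\le C\|\chi\|^2+\mathrm{neg}$. Hence $\|P(u)\|\le C\|\chi\|+\mathrm{neg}$ for $u\in[-R/4,R/4]$.

By Bernstein's lemma, a polynomial of degree $M$ bounded by $1$ on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^M$ at any complex $z$. This is at most $e$ when $|z|\le1/M$. By Schwarz's lemma the polynomial then differs from its value at $0$ by at most $CM|z|$ on that disc. Applying linear functionals, we see that the same holds for polynomials with values in a Hilbert space. Take $z=4u/R$, for which $M|z|\le C\varepsilon$. □

**LEMMA 7.** *We have*
$$\sqrt v\,\|\alpha-\chi\|\le C\varepsilon(\sigma+\sqrt v\,\|\chi\|)+\mathrm{neg} \tag{15}$$
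*and*
$$T_i\le(1+C\varepsilon)\sigma^2-\tfrac23v\|\alpha\|^2+\mathrm{neg}. \tag{16}$$

PROOF. For two values $u,u'$ of $x_i$, put $\Delta=f_i(u)-f_i(u')$. Then
$$r(u)-r(u')=\Delta-\int_{u'}^u\chi(Y-ta)\,dt. \tag{17}$$
By Lemma 6, the integral differs in norm from $(u-u')\chi(Y)$ by at most $C\varepsilon|u-u'|\,\|\chi\|+\mathrm{neg}$. With (14), this shows that the conditional standard deviation of $r(x_i)$ has norm at most $C(\sigma+\sqrt v\|\chi\|)+\mathrm{neg}$.

Differentiating $g(y)=\sum_u\Pr(x_i=u\mid y)\,r(u)$ in the direction $a$ gives
$$\alpha=E[\chi(y-x_ia)\mid y]+\operatorname{Cov}(r(x_i),L(x_i)\mid y),\qquad L(u)=-\frac d{du}\log E[W_u\mid y].$$
By Lemma 6 and (14), the first term is within $C\varepsilon\|\chi\|+\mathrm{neg}$ of $\chi$ in norm. By (13) and Cauchy's estimate, $|L'|\le C/R^2$ on the range of $x_i$. So the second term has norm at most $CR^{-2}\sqrt v(\sigma+\sqrt v\|\chi\|)+\mathrm{neg}$. As $v/R^2\le C\lambda^{-8}$, we obtain (15).

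Using (15), we may rewrite (17) as
$$r(u)-r(u')=\Delta-(u-u')\alpha+\rho(u,u').$$
Here the root mean square of $\|\rho(u,u')\|$, over independent $u,u'$ with law $\nu_i$, is at most $C\varepsilon(\sigma+\sqrt v\|\alpha\|)+\mathrm{neg}$. Now
$$T_i=\tfrac12E\sum_{u,u'}\Pr(x_i=u\mid Y)\Pr(x_i=u'\mid Y)\big(\Delta+(u-u')\alpha\big)\big(r(u)-r(u')\big),$$
and $Y\notin\Gamma$ contributes a negligible amount. By (14) and Cauchy–Schwarz,
$$T_i\le\sigma^2-(1-C\varepsilon)v\|\alpha\|^2+C\varepsilon(\sigma+\sqrt v\|\alpha\|)^2+\mathrm{neg},$$
which gives (16). □

## 5. Proof of (7).

We first show that $H(s)$ implies (7) for all systems of scale at most $s$. We then establish $H(\lambda^{-6})$ by increasing $s$ in small steps.

**Tails.** Assume $H(s)$, and consider a system of scale at most $s$ with $|x_i|\le m$. Let $I$ be a set of one or two coordinates and let $S_I=\sum_{j\notin I}x_ja_j$. The function
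$$z\mapsto\log\sum_{(x_j)_{j\notin I}}e^{-|z+S_I|^2/2}\prod_{j\notin I}\nu_j(x_j)$$
has Hessian equal to the covariance of $S_I$ in some system, minus the identity. By (10) this Hessian has norm at most $1$.

Take $I=\{i\}$. We find that the logarithm of the marginal $\mu_i$ of $x_i$ has second differences at most $-b_i^{-2}+|a_i|^2\le-1/(2b_i^2)$. If $u_i$ is its mode, then Lemma 2 gives
$$E\exp\big((x_i-u_i)^2/8b_i^2\big)\le C. \tag{18}$$

Take $I=\{i,j\}$, and let $\mu_{ij}$ be the joint marginal. Then
$$\mu_{ij}(u,w)\,\mu_{ij}(u',w')\,e^{-|a_i||a_j||u-u'||w-w'|}\le\mu_{ij}(u,w')\,\mu_{ij}(u',w).$$
Sum over $u',w'$ and use Jensen's inequality and (18). This yields
$$\Lambda(u,w):=\frac{\mu_{ij}(u,w)}{\mu_i(u)\mu_j(w)}\le C\exp\Big(\lambda^{-12}\Big(\frac{(u-u_i)^2}{b_i^2}+\frac{(w-u_j)^2}{b_j^2}\Big)\Big).$$
So $\Lambda^4$ has expectation at most $C$ under $\mu_i\otimes\mu_j$.

**Truncation.** Assume $Ef_i=0$ and $|\theta|^2+\sum\operatorname{Var}f_i=1$. Call a value $u$ of $x_i$ *rare* if $\mu_i(u)<N^{-100}$. Write $f_i=f_i'+f_i''$, where $f_i''$ is the restriction of $f_i$ to rare values. Then $|f_i'|\le N^{50}$.

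By (18), conditioning on $|x_i-u_i|\le\lambda b_i$ for all $i$ changes $\mu$ by a negligible variational distance. After translation the conditioned system is narrow. Lemma 5 and (16) therefore give, for $\mu$ itself,
$$\operatorname{Var}(f'+\theta\cdot S)\le|\theta|^2+(1+C\varepsilon)\sum_iE(f_i')^2+\mathrm{neg}.$$

The rare values of $x_i$ have total probability at most $N^{-99}$. For $j\ne i$ and any function $h$, two applications of Cauchy–Schwarz and the bound on $\Lambda^4$ give
$$|\operatorname{Cov}(f_i''(x_i),h(x_j))|\le CN^{-24}(Eh^2)^{1/2}.$$
The covariances of $f_i''$ with $f_i'$ and with $(\theta\cdot a_i)x_i$ are at most $N^{-48}$ in absolute value. Adding these estimates, and then removing the normalization, we get
$$\operatorname{Var}(f+\theta\cdot S)\le(1+\eta)|\theta|^2+(1+C\varepsilon)\sum_i\operatorname{Var}f_i.$$

Apply this with $(1-\eta)\theta$ in place of $\theta$ and $f_i+\eta(\theta\cdot a_i)x_i$ in place of $f_i$. We have $(1+\eta)(1-\eta)^2\le1-\eta$ and
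$$\operatorname{Var}\big(f_i+\eta(\theta\cdot a_i)x_i\big)\le(1+\varepsilon)\operatorname{Var}f_i+2\varepsilon^{-1}\eta^2m^2|a_i|^2|\theta|^2.$$
The last terms contribute at most $\eta|\theta|^2/2$ in total, and (7) follows.

**Increasing the scale.** Translate so that $|x_i|\le m$. At scale $N^{-2}$ we have $|S|\le1/N$, so $\mu$ is within a factor $e^{1/N}$ of a product distribution. Product distributions satisfy $\operatorname{Var}\psi\le\mathcal D(\psi)$. Hence $H(N^{-2})$ holds.

Suppose $H(s)$ holds. By (7) and Lemma 1, systems of scale at most $s$ then satisfy (10) with constants $1$ and $5/4$ in place of $2$ and $2$.

A system of scale at most $s(1+N^{-3})$ becomes one of scale at most $s$ when $A$ is divided by $1+N^{-3}$. Since $|S|\le N$, this changes $|S|^2/2$ by an amount between $0$ and $1/N$. By bounded perturbation, the original system satisfies (10). After finitely many steps we reach $H(\lambda^{-6})$, and (7) is proved. □

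## 6. Proof of (8).

We now know $H(\lambda^{-6})$, so Section 4 and (18) are available for all systems.

**Symmetrization.** Call a system *symmetric* if $\nu_i(u)\propto e^{-u^2/2b_i^2}$ on $\{-J_i,-J_i+1,\dots,J_i\}$, where $2J_i$ is an integer. It suffices to prove (8) for symmetric systems with $b_i\ge\lambda^2/3$.

To see this, write $\nu_i(u)=\omega_i(u)e^{-u^2/2b_i^2}$ with $\omega_i$ log-concave. Let $x,x'$ be independent samples from $\mu$, and put $z=(x+x')/2$ and $\tilde x=(x-x')/2$. Given $z$, the weight of $\tilde x$ is
$$e^{-|A\tilde x|^2}\prod_ie^{-\tilde x_i^2/b_i^2}\,\omega_i(z_i+\tilde x_i)\,\omega_i(z_i-\tilde x_i).$$
Each product $\omega_i(z_i+u)\omega_i(z_i-u)$ is even and log-concave on $\mathbb Z$ or on $\mathbb Z+\frac12$. It is therefore a positive combination of indicators of symmetric intervals. So the law of $\tilde x$ is a mixture of symmetric systems with parameters $\sqrt2a_i$ and $b_i/\sqrt2$. Since
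$$\operatorname{Var}(t\cdot x+\theta\cdot Ax)=2E\Big(t\cdot\tilde x+\frac\theta{\sqrt2}\cdot\sqrt2A\tilde x\Big)^2,$$
inequality (8) for these systems implies it for $\mu$.

Consider then a symmetric system, and normalize so that $|\theta|^2+\sum b_i^2t_i^2=1$. By (18), we may assume $J_i\le\lambda b_i$ at negligible cost. The system is now narrow. By Lemma 5 with $f_i=t_ix_i$, it is enough to show that
$$T_i\le b_i^2t_i^2-\tfrac23v_i\|\alpha_i\|^2+\mathrm{neg}. \tag{19}$$
We drop the index $i$ as before.

**Close walls.** Suppose $J<3b$. A standard normal variable conditioned on $[-3,3]$ has variance less than $1$, and $b$ is large. Hence $v\le(1-c)b^2$ by (14). As $\sigma^2=t^2v$, (16) implies (19).

**Distant walls.** Suppose $3b\le J\le\lambda b$. Then $b^2/2\le v\le1.1b^2$. Fix $y\in\Gamma$, and consider the analytic functions
$$h(u)=e^{-u^2/2b^2}\,\frac{Z'(y-ua)}{Z(y)},\qquad r(u)=tu+g_i(y-ua),\qquad\bar r(u)=r(u)-g(y).$$
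Sums over $u$ will run over the range of $x_i$. We have $g=\sum hr/\sum h$, and the factor $Z(y)$ cancels from this ratio. Ignoring that factor, differentiation with respect to $y$ in the direction $a$ sends $h$ to $-h'-uh/b^2$ and $r$ to $t-r'$. Hence
$$\alpha=t-\omega-b^{-2}\operatorname{Cov}(x_i,r(x_i)\mid y),\qquad\text{where }\ \omega=\frac{\sum(h\bar r)'(u)}{\sum h(u)}.$$
It follows that
$$T_i=b^2E\big[t^2-\alpha^2-(t+\alpha)\omega;\ Y\in\Gamma\big]+\mathrm{neg}. \tag{22}$$

We next show that $\omega$ is a boundary term. Let $J'=J+\frac12$ and $G=h\bar r$. Integrate $G(z)\pi^2/\sin^2(\pi(z-J))$ around the rectangle $|\operatorname{Re}z|\le J'$, $|\operatorname{Im}z|\le\lambda^2$. The residues are the numbers $G'(u)$.

Since $\lambda^2\le3b$, the rectangle lies in the disc $|z|\le2\lambda b$, and on it $|e^{-z^2/2b^2}|\le C$ and $|G|\le N^C$. The horizontal sides are therefore negligible. This gives the Abel–Plana formula
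$$\sum G'(u)=\int_{-\lambda^2}^{\lambda^2}\big(G(J'+\mathrm is)-G(-J'+\mathrm is)\big)\frac{\pi\,ds}{2\cosh^2\pi s}+\mathrm{neg}. \tag{23}$$
The kernel in (23) is a probability density on $\mathbb R$ with exponential tails.

Let $z=\pm J'+\mathrm is$ with $|s|\le\lambda^2$. By (12), (13) and $J'/b^2\le C/\lambda$,
$$h(z)=e^{-J'^2/2b^2}\big(1+O((1+|s|)/\lambda)\big),$$
and the last factor is also $O(1)$. Next,
$$\bar r(z)=E\Big[\int_{x_i}^z\big(t-\chi(y-ua)\big)\,du\ \Big|\ y\Big].$$
We have $|z-x_i|\le CJ$. Also $E[x_i\mid y]=O(\varepsilon J)$, by (14) and the symmetry of $\nu_i$. So Lemma 6 gives
$$\|\bar r(z)\mp J'(t-\chi)\|\le C(|s|+\varepsilon J)(|t|+\|\chi\|)+\mathrm{neg}.$$

Finally $\sum h(u)=(1+O(\varepsilon))\sum e^{-u^2/2b^2}$. Put
$$\beta=\frac{2J'e^{-J'^2/2b^2}}{\sum e^{-u^2/2b^2}}.$$
Substituting the last three estimates in (23), and using $J\ge\lambda$, we obtain
$$\|\omega-\beta(t-\chi)\|\le C\beta\lambda^{-1}(|t|+\|\chi\|)+\mathrm{neg}.$$
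The error is proportional to $\beta$, however small $\beta$ may be.

By (15), with $\sigma=|t|\sqrt v$, we may replace $\chi$ by $\alpha$ on both sides. Then (22) gives
$$\begin{aligned}T_i&\le b^2\Big(t^2-\|\alpha\|^2-\beta(t^2-\|\alpha\|^2)+C\beta\lambda^{-1}(t^2+\|\alpha\|^2)\Big)+\mathrm{neg}\\&\le b^2t^2-(1-2\beta)b^2\|\alpha\|^2+\mathrm{neg}.\end{aligned}$$
Since $J\ge3b$, we have $\beta\le6be^{-9/2}/(2b)<0.04$. Together with $v\le1.1b^2$, this proves (19), and hence (8). □

## 7. Conclusion.

For densities of the form (1), the grid walk converges at the rate set by the covariance matrix on grids of inverse polylogarithmic mesh. We have not determined the best exponent in (2). It lies between $1/2$ and $4$, and we expect it to be $1/2$.

The authors of [12] asked whether the Euclidean diameter in their bound could be replaced by the $l_\infty$ diameter. We have not answered that question for general log-concave densities. Theorem 2 gives a bound in terms of the longest side of the box and $\sum|a_i|^2$, but only for the Gibbs sampler and only under (1) and (2).
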